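# WHICH SCALE DOES GRADIENT DESCENT SELECT AT A CUPPED MINIMUM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each neuron of a shallow ReLU network can be rescaled without changing the network function. We ask which scales gradient descent with a small constant step size $\eta$ selects in the long run, at a cupped minimum where every neuron lies on a kink of the loss. With rare and small random perturbations, we show that from time $O(\eta^{-4})$ to time $\exp(\eta^{-1/4})$ the function stays near the minimum and the sharpness stays within an additive constant of $2/\eta$. This holds however many eigenvalues reach that value. If the kinks of each neuron are orthogonal, for instance if it has only one, then the initial scales are forgotten. The neuron norms solve the dual of an explicit semidefinite program, and the covariance of the oscillations solves the primal. For general kinks the dual is solved within an explicit factor. For ReLU the solution has a closed form. For leaky ReLU, the Max-Cut relaxation of every graph arises in this way. We also show that the perturbations cannot be omitted.

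## 1 INTRODUCTION

We consider networks with one hidden layer of $m$ ReLU or leaky ReLU neurons, trained on the squared loss. Multiplying the input weights $w_r$ of a neuron by a positive number, and dividing its output weight $v_r$ by that number, leaves the function unchanged. A local minimum therefore belongs to an $m$-dimensional family. Sharifnassab et al. (2020) remove this freedom by fixing $v$, and call a minimum *cupped* if the loss then grows at least quadratically around it. They construct sub-optimal cupped minima at which every neuron sits on kinks of the loss.

Gradient descent (GD) does not fix $v$. At which member of the family does it end up? The loss cannot decide, and for gradient flow the answer depends on the initialization. We show that with a constant step size, however small, a definite optimization problem makes the choice.

### 1.1 Background

Gradient flow conserves the imbalances $\|w_r\|^2-v_r^2$ (Du et al., 2018), while finite steps break such conservation laws (Kunin et al., 2021). For SGD, minibatch noise can select a scale (Ziyin et al., 2023). Josz and Lai (2022) showed that non-smooth local minima can be unstable for the subgradient method with constant step size. In their robust PCA example, the imbalance between two factors grows until the iterates leave a neighborhood of the minimum. The same mechanism starts the motion studied here. Our concern is where that motion ends.

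It ends at the *edge of stability*, where the largest Hessian eigenvalue is about $2/\eta$ (Cohen et al., 2021). Damian et al. (2023) explained how GD stabilizes itself there. Their theorem concerns smooth losses over a short horizon. It assumes progressive sharpening, a single unstable eigenvalue, and a lower bound on the unstable coordinate, and they leave several unstable eigenvalues as an open problem. The results of Arora et al. (2022) for normalized GD, and of Lyu et al. (2022) for scale-invariant losses, also require a simple top eigenvalue.

For several eigenvalues, the central flow of Cohen et al. (2025) describes the covariance of the oscillations by a semidefinite complementarity condition, derived heuristically. Berthier (2026) gives a perturbative derivation. Elosegui Borras and Arvanitidis (2026) use the central flow to compute the drift of conserved quantities.

### 1.2 Our contributions

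We prove self-stabilization at kinked cupped minima over a horizon of $\exp(\eta^{-1/4})$ steps, with no eigengap and no assumption on the trajectory. We then identify the selected scales and the oscillations with the two sides of a semidefinite program of the type used by Goemans and Williamson (1995). To our knowledge, both results are new. The main tool is an energy function that controls all unstable directions at once.

### 1.3 Outline

Section 2 gives the definitions, and Section 3 states the results. Section 4 proves the main theorem from five lemmas, whose proofs are in the appendices. Section 5 discusses limitations.

## 2 PRELIMINARIES

### 2.1 Model

Let $X\in\mathbb R^{n\times d}$ have the inputs $x_i$ as rows, and let $y\in\mathbb R^n$ hold the labels. The activation is $\sigma(z)=\max(z,\gamma z)$, where $0\le\gamma<1$ and $\sigma'(0)=1$. ReLU is the case $\gamma=0$. We write the output weights as $s_rv_r$ with fixed signs $s_r=\pm1$, so that $v_r>0$ near the minimum. Let $\Phi(w)$ have columns $s_r\sigma(Xw_r)$, and set
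$$F(w,v)=\tfrac12\|e\|^2,\qquad e=\Phi(w)v-y .$$
A prime on a variable denotes its value after one step of GD:
$$w_r'=w_r-\eta v_r\xi_r,\qquad v_r'=v_r-\eta\langle\xi_r,w_r\rangle,\qquad \xi_r=s_rX^T\mathrm{diag}\big(\sigma'(Xw_r)\big)e. \tag{1}$$
The *sharpness* $\lambda(t)$ is the largest eigenvalue of the Hessian of $F$ at time $t$, with the slopes $\sigma'$ frozen. The $v$-block of this Hessian is $\Phi^T\Phi$.

Let $t_*$ be the first time at which $\lambda\ge1/\eta$, and let $\ell=\lceil\eta^{-2}\rceil$. At each of the times $t_*,t_*+\ell,t_*+2\ell,\dots$, *perturbed GD* adds to $v$ an independent vector, uniform in the ball of radius $\eta$. We call this a *kick*, and the $\ell$ steps that follow it a *period*. Occasional perturbations of this kind were used by Jin et al. (2017) and Arora et al. (2022).

### 2.2 Kinked cupped minima

For $v>0$ the loss depends only on $u_r=v_rw_r$. Write $f(u)=\sum_rs_r\sigma(Xu_r)$ and $\Psi(u)=\frac12\|f(u)-y\|^2$. A point $u^*$ is a *cupped minimum* if $\Psi(u)\ge\Psi(u^*)+c\|u-u^*\|^2$ near $u^*$, for some $c>0$.

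The *kinks* of neuron $r$ are the indices in $I_r=\{i:\langle x_i,u_r^*\rangle=0\}$. Let $T_r=\{x_i:i\in I_r\}^\perp$ and $T=T_1\times\dots\times T_m$.

**Definition 1.** *A cupped minimum $u^*$ is kinked if:*

- *(k1) for every $r$, we have $u^*_r\neq0$ and $I_r\ne\emptyset$, and the inputs $x_i$, $i\in I_r$, are linearly independent;*
- *(k2) the one-sided derivative $h(\theta)$ of $\Psi$ at $u^*$ is positive in every direction $\theta\notin T$.*

Condition (k2) is what Lemma 3 of Sharifnassab et al. (2020) states for their construction. For generic data, linear independence and (k2) are automatic (Appendix A).

Put $e^*=f(u^*)-y$, $J_r=s_r\mathrm{diag}(\sigma'(Xu^*_r))X$, and $J\theta=\sum_rJ_r\theta_r$. For small $\theta=u-u^*$, the difference $A=f(u)-f(u^*)$ is positively homogeneous in $\theta$ and equals $J\theta$ on $T$. Moreover,
$$\Psi(u)-\Psi(u^*)=h(\theta)+\tfrac12\|A\|^2,\qquad h(\theta)=\langle e^*,A\rangle. \tag{2}$$
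The function $h$ is linear up to multiples of $|\langle x_i,\theta_r\rangle|$, $i\in I_r$. Being nonnegative, it vanishes on $T$. Hence $e^*\perp JT$, the map $J$ is injective on $T$, and $h=\sum_rh_r$ with
$$h_r=\sum_{i\in I_r}\big(\alpha^+_{ri}\langle x_i,\theta_r\rangle_++\alpha^-_{ri}\langle x_i,\theta_r\rangle_-\big),\qquad\alpha^\pm_{ri}>0 .$$
Correspondingly,
$$\xi_r=\sum_{i\in I_r}\beta_{ri}x_i+O(\|\theta\|), \tag{3}$$
where $\beta_{ri}=\alpha^+_{ri}$ if $\langle x_i,w_r\rangle\ge0$, and $\beta_{ri}=-\alpha^-_{ri}$ otherwise. In particular, $\|\xi_r\|$ is bounded away from zero near $u^*$.

### 2.3 The semidefinite program

Let $a_r=\|u_r^*\|$, $\omega_r=u_r^*/a_r$, and $\phi_r=J_r\omega_r=s_r\sigma(X\omega_r)$. Define
$$G_{rj}=\langle\phi_r,\phi_j\rangle,\qquad\kappa_r=a_r^2\sum_{i\in I_r}\alpha^+_{ri}\alpha^-_{ri}\|x_i\|^2,\qquad\mathcal C(Q)=\sum_r\frac{2\kappa_r}{Q_r}.$$
The matrix $G$ is positive definite. Semidefinite duality, applied in the variables $2/Q_r$, gives
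$$\mathrm{OPT}:=\max\{\langle G,\Sigma\rangle:\Sigma\succeq0,\ \Sigma_{rr}=\kappa_r\}=\min\{\mathcal C(Q):Q>0,\ G\preceq\mathrm{diag}(2/Q)\}, \tag{4}$$
since both problems are strictly feasible. The constraint on $Q$ is equivalent to $\sum_rQ_r\phi_r\phi_r^T\preceq2I$. It defines a bounded convex set on which $\mathcal C$ is strongly convex, so the minimizer $Q^*$ is unique.

Finally, consider the $m$ Gram matrices of the unit vectors $(x_i/\|x_i\|)_{i\in I_r}$. Let $\chi_-$ and $\chi_+$ be the smallest and largest of all their eigenvalues, and let $\chi=\chi_+/\chi_-$. Thus $\chi=1$ exactly when the kink inputs of each neuron are orthogonal. This holds when each neuron has one kink, and therefore whenever $d=2$.

## 3 MAIN RESULTS

Write $\langle\cdot\rangle_t$ for the average over the times $t,\dots,2t-1$. Let $\zeta_r=\|w_r\|\,\partial F/\partial v_r$.

**Theorem 1.** *Let $u^*$ be a kinked cupped minimum and let $B\ge1$. There are $\delta_0,\eta_0,c,C>0$ with the following property. Run perturbed GD with $\eta\le\eta_0$ from any point with $\|u-u^*\|\le\delta_0$ and $1/B\le v_r\le B$ for all $r$. With probability at least $1-\exp(-\eta^{-1/4})$, the following hold for all $t$ with $C\eta^{-4}\le t\le\exp(\eta^{-1/4})$, where $E_t=C\big(\eta^{1/4}+1/(\eta^4t)\big)$.*

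*(a) $\|u(t)-u^*\|\le C\eta^{1/4}$ and $|\lambda(t)-2/\eta|\le C$.*

*(b) $\mathrm{OPT}-E_t\le\big\langle\mathcal C(\eta\|w_1\|^2,\dots,\eta\|w_m\|^2)\big\rangle_t\le\chi\,\mathrm{OPT}+E_t$.*

*If $\chi=1$, then in addition:*

*(c) $\big|\eta\|w_r(t)\|^2-Q_r^*\big|\le C\big(\exp(-c\eta^4t)+\eta^{1/8}\big)$ for all $r$.*

*(d) The matrix $\Sigma=\langle\zeta\zeta^T\rangle_t$ satisfies $|\Sigma_{rr}-\kappa_r|\le E_t$ for all $r$, and $|\langle G,\Sigma\rangle-\mathrm{OPT}|\le E_t$.*

Informally, with $Q_r=\eta\|w_r\|^2$, the constraint in (4) says that the sharpness is at most $2/\eta$. When $\chi=1$, the cost is proportional to the mean squared gradient of the first layer as it jumps back and forth across its kinks. Among the stable rescalings, GD thus selects the one at which the first layer moves least.

For ReLU the program can be solved explicitly.

**Corollary 1.** *If $\gamma=0$, the limit in Theorem 1(c) is*
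$$Q_r^*=\frac{2\sqrt{\kappa_r}}{\sum_j|G_{rj}|\sqrt{\kappa_j}}.$$

Any positive slope $\gamma$ makes the program much richer.

**Corollary 2.** *Let $0<\gamma<1$, and let $\mathcal L$ be the Laplacian of a graph on $m\ge2$ vertices. There is a training set of size $m^2+3m$ in $\mathbb R^m$ that has a kinked cupped minimum with $\chi=1$, $\kappa_r=1$ and $G=I+\mathcal L$. Hence the matrix in Theorem 1(d) solves the Goemans–Williamson relaxation of Max-Cut for this graph, up to error $O(E_t)$. For the complete graph, $m-1$ Hessian eigenvalues equal $(2+o(1))/\eta$ as $\eta\to0$ and $\eta^4t\to\infty$.*

The kicks serve only to keep the sharpness from overshooting.

**Proposition 1.** *For unperturbed GD, the conclusions of Theorem 1 hold at every $t\ge C\eta^{-4}$ such that $\lambda\le2/\eta+\eta^{1/3}$ up to time $2t$. Without this proviso, (d) fails for some ReLU example with $d=m=2$, for all small $\eta$.*

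The corollaries and the example are proved in Appendix A.

## 4 PROOF OF THE MAIN RESULT

Throughout, $\eta$ is sufficiently small. Constants $c,C$ may change from line to line, and never depend on $\eta$ or on time.

### 4.1 Preliminaries

Put $\varepsilon=\eta^2$, $W=\eta^{1/2}w$ and $V=\eta^{-1/2}v$. Then (1) becomes
$$W_r'=W_r-\varepsilon V_r\xi_r,\qquad V'=V-p,\qquad p_r=\langle\xi_r,W_r\rangle,$$
and kicks have radius $\varepsilon^{1/4}$. From now on let $Q_r=\|W_r\|^2-\varepsilon V_r^2$. Expanding the squares gives the exact identity
$$Q_r'-Q_r=\varepsilon^2V_r^2\|\xi_r\|^2-\varepsilon p_r^2. \tag{5}$$

Decompose $W_r=Y_r+Z_r$ with $Y_r\in T_r$ and $Z_r\perp T_r$. Write $Y_r=b_r\omega_r+q_r$ with $q_r\perp\omega_r$. The vector $b$ will stay in a compact box $\mathcal B\subset(0,\infty)^m$, fixed in Subsection 4.4. All estimates are uniform on a neighborhood of $\mathcal B$.

For $Y\in T$ with small $q$, the Gram matrix $H=H(Y)$ of the vectors $J_rY_r$ is positive definite. Completing the square in $V$ gives
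$$L(Y,V):=\tfrac12\Big\|\sum_rV_rJ_rY_r-f(u^*)\Big\|^2=\hat L(Y)+\tfrac12z^TH(Y)z,\qquad z=V-\hat V(Y), \tag{6}$$
with smooth functions $\hat L$ and $\hat V$. At $q=0$ we have $\hat V_r=a_r/b_r$ and $H=\mathrm{diag}(b)\,G\,\mathrm{diag}(b)$. In particular,
$$\|u-u^*\|\le C(\|z\|+\|q\|+\|Z\|). \tag{7}$$
We remove the fast oscillation from $Y$ by setting $\tilde Y=Y+\varepsilon\,D\hat V(Y)^Tz$, where $D\hat V$ is the Jacobian.

**Lemma 1.** *Suppose that $\|u-u^*\|$ is below a small constant. Then $\|Z_r'\|\le\max(\|Z_r\|-c\varepsilon,\ C_0\varepsilon)$ for a constant $C_0$. If $\|Z_r\|\le C_0\varepsilon$ for all $r$, then*
$$p=Hz+O(\varepsilon),\qquad z'=(I-H)z+O(\varepsilon), \tag{8}$$
$$\tilde Y'-\tilde Y=-\varepsilon\nabla\hat L(Y)-\tfrac\varepsilon2\nabla_Y\big(z^TH(Y)z\big)+O(\varepsilon^2), \tag{9}$$
*where $z$ is held fixed in the last gradient. Moreover, if $Y^\circ=(b_r^\circ\omega_r)_r$ with $b^\circ$ close to $b$, then*
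$$\|\nabla\hat L(Y)\|\le C\|q\|,\qquad\langle\nabla\hat L(Y),Y-Y^\circ\rangle\ge c\|q\|^2. \tag{10}$$

### 4.2 Calm times

Let $K=\varepsilon^{5/8}$ and $N=\lceil\varepsilon^{-1/8}\rceil$. Let $\Lambda$ be the largest eigenvalue of $H(Y)$.

**Definition 2.** *A time $t_0$ is calm if*
$$b\in\mathcal B,\quad\max_r\|Z_r\|\le C_0\varepsilon,\quad\|z\|\le\varepsilon^{1/8},\quad\|q\|\le K,\quad\Lambda\le2+K.$$
*Its window runs from $t_0$ to the end of the $N$-th period that starts after $t_0$.*

The next lemma is preparatory. It carries the initialization to the scale at which our analysis takes place.

**Lemma 2.** *If $\delta_0$ is small, then $t_*=\Theta(\eta^{-4})$. On $[t_*/2,t_*)$ the vector $b$ lies in a compact box determined by the data, $u^*$ and $B$. If $\mathcal B$ contains this box, then $t_*-1$ is calm.*

The following two lemmas establish self-stabilization. They hold for arbitrary kicks of norm at most $\varepsilon^{1/4}$, including zero.

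**Lemma 3.** *Throughout the window of a calm time $t_0$, we have $\|Z_r\|\le C_0\varepsilon$, $\|z\|\le C\varepsilon^{1/8}$ and $\|Y-Y(t_0)\|\le CK$. Moreover,*
$$\sum_{\text{window}}\big(K\|z\|^2+\|q\|^2\big)\le C\varepsilon^{1/4}. \tag{11}$$

A kick does not change $Y$, so before each kick we may choose a unit top eigenvector $\psi$ of $H(Y)$. For a suitable constant $C_1$, call the kick *unlucky* if $|\langle z,\psi\rangle|\le C_1\varepsilon^{5/16}$ just after it. A kick at which $z$ is undefined is not unlucky.

**Lemma 4.** *Suppose that $b\in\mathcal B$ throughout a window, and that none of its $N$ periods contains a calm time. Then at least $N/2$ of these periods begin with $\Lambda\ge2+K/2$ and an unlucky kick.*

### 4.3 Balance over one period

Consider a period contained in a window. Let $Q$ and $Q^+$ be the values at its start and at the start of the next period. Set
$$R=\mathrm{diag}(Q)^{1/2},\qquad H_0=RGR,\qquad S=\sum_{\text{period}}pp^T,\qquad\bar\kappa_r=\varepsilon a_r^2\sum_{\text{period}}\|\xi_r\|^2.$$

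**Lemma 5.** *We have $\|Q^+-Q\|\le CK$ and $H_0\preceq(2+CK)I$. Up to additive errors $O(\varepsilon^{1/8})$,*
$$(Q_r^+-Q_r)/\varepsilon=\bar\kappa_r/Q_r-S_{rr}, \tag{12}$$
$$\mathrm{tr}(H_0S)=2\,\mathrm{tr}\,S,\qquad\mathrm{tr}\,S=2\,\mathrm{tr}(H_0^{-1}S), \tag{13}$$
$$\chi_-\kappa_r\le\bar\kappa_r\le\chi_+\kappa_r. \tag{14}$$

Equation (13) is a rigorous counterpart, in this setting, of the complementarity condition of Cohen et al. (2025).

### 4.4 Completing the proof

**The box.** Let $\Pi(Q)=\sum_r(\|G\|Q_r-\log Q_r)$, whose sublevel sets are compact. Since $R^{-2}\preceq\|G\|H_0^{-1}$, equation (13) gives
$$\sum_rS_{rr}/Q_r\le\|G\|\,\mathrm{tr}\,S+O(\varepsilon^{1/8}).$$
By (12) and $K^2=\varepsilon^{5/4}$,
$$\Pi(Q^+)-\Pi(Q)\le\varepsilon\sum_r\frac{\bar\kappa_r}{Q_r}\Big(\|G\|-\frac1{Q_r}\Big)+O(\varepsilon^{9/8}).$$
By (14), each summand is bounded above and tends to $-\infty$ as $Q_r\to0$. So $\Pi$ decreases whenever $\min_rQ_r$ is below a threshold independent of $\mathcal B$. Also $Q_r\le3/G_{rr}$, and $\Pi$ changes by $o(1)$ within a period.

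Together with Lemma 2, this bounds $\Pi$ along any chain of successive windows starting at $t_*-1$, by a constant independent of $\mathcal B$. Since $Q_r=b_r^2+O(\varepsilon)$, we can fix $\mathcal B$ so large that $b$ never leaves it along such a chain.

**The chain continues.** Given the past, the projection of a kick on $\psi$ has density at most $C\varepsilon^{-1/4}$. The kick is therefore unlucky with conditional probability at most $C\varepsilon^{1/16}$. Among $N$ given consecutive kicks, at least half are unlucky with probability at most
$$2^N(C\varepsilon^{1/16})^{N/2}\le\exp(-3N).$$
We have $N\ge\eta^{-1/4}$. By a union bound and Lemma 4, with the probability stated in the theorem, every period up to time $2\exp(\eta^{-1/4})$ lies in a window.

In the setting of Proposition 1, $\Lambda\le\eta\lambda+O(\varepsilon)\le2+o(K)$ up to time $2t$. Lemma 4 then gives the same covering up to that time. The rest of the proof is deterministic and applies in both cases.

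**Part (a).** The first bound follows from (7) and Lemma 3. The Hessian blocks other than $\Phi^T\Phi$ are bounded, because all products $v_r\|w_j\|$ are. Hence $\eta\lambda=\Lambda+O(\eta)$, and $\Lambda\le2+CK$ gives the upper bound on $\lambda$.

For the lower bound, let $\mu=C_2\eta$ with $C_2$ large, and suppose that $\Lambda\le2-\mu$ on $[t_1,t]$. By (8), $j$ steps after $t_1$ we have
$$\|z\|\le C\varepsilon^{1/8}(1-\mu)^j+C\varepsilon/\mu+2\varepsilon^{1/4}(1-\mu)^{k},$$
where $k$ is the time since the last kick. Hence the sum of $\|p\|^2$ over this interval is at most $C\varepsilon^{-1/4}+C\varepsilon(t-t_1)/C_2$. A kick changes $Q$ by $O(\varepsilon^{5/4})$. For large $C_2$, identity (5) now gives
$$Q_r(t)-Q_r(t_1)\ge c\varepsilon^2(t-t_1)-C\varepsilon^{3/4}\qquad\text{for all }r.$$
So such an interval has length $O(\varepsilon^{-2})$. If $t\ge C\eta^{-4}$, the longest one ending at $t$ must therefore begin just after a time with $\Lambda>2-\mu$. Now $\Lambda=\lambda_{\max}(\sum_rQ_r\phi_r\phi_r^T)+O(K)$, and this eigenvalue is nondecreasing in each $Q_r$. Thus $\Lambda(t)\ge2-\mu-CK$, which proves (a).

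**Parts (b) and (c).** Let $\Gamma(Q)=\sum_r(Q_r-Q_r^*)^2/Q_r^*$. By (12),
$$\Gamma(Q^+)-\Gamma(Q)=2\varepsilon\sum_r\Big(\frac{Q_r}{Q_r^*}-1\Big)\Big(\frac{\bar\kappa_r}{Q_r}-S_{rr}\Big)+O(\varepsilon^{9/8}).$$
Feasibility of $Q^*$ gives $\mathrm{tr}(H_0S)=\langle G,RSR\rangle\le2\sum_rS_{rr}Q_r/Q_r^*$. By (13), it follows that $\sum_r(Q_r/Q_r^*-1)S_{rr}\ge-C\varepsilon^{1/8}$. Using (14), we obtain
$$\Gamma(Q^+)-\Gamma(Q)\le\varepsilon\big(\chi_+\mathrm{OPT}-\chi_-\mathcal C(Q)\big)+C\varepsilon^{9/8}. \tag{15}$$
Since $Q/(1+CK)$ is feasible, strong convexity gives
$$\mathcal C(Q)\ge\mathrm{OPT}+c\,\Gamma(Q)-CK. \tag{16}$$
Throughout the period, $\eta\|w_r\|^2=Q_r+O(K)$. Summing (15) over the $\varepsilon t(1+O(\varepsilon))$ complete periods in $[t,2t)$ proves the upper bound in (b), and (16) proves the lower bound.

If $\chi=1$, the two inequalities give $\Gamma(Q^+)\le(1-c\varepsilon)\Gamma(Q)+C\varepsilon^{9/8}$. Hence $\Gamma(Q(t))\le C\exp(-c\varepsilon^2t)+C\varepsilon^{1/8}$, which is (c).

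**Part (d).** We have $\zeta_r=\|W_r\|p_r/\eta$. By (8) and (11),
$$\varepsilon\sum_{\text{period}}\zeta\zeta^T=RSR+O(\varepsilon^{1/4}).$$
When $\chi=1$, Lemma 5 gives, up to errors $O(\varepsilon^{1/8})$,
$$(RSR)_{rr}=\kappa_r-\frac{(Q_r^+)^2-Q_r^2}{2\varepsilon},\qquad\langle G,RSR\rangle=\mathcal C(Q)-\frac2\varepsilon\sum_r(Q_r^+-Q_r).$$
Average over the periods in $[t,2t)$. The differences telescope to $O(1/(\varepsilon^2t))$, and by (11) the two incomplete periods contribute no more than that. Part (b) now yields (d). ∎

## 5 DISCUSSION

At a kinked cupped minimum, GD with a constant step size does not come to rest, and its weights travel a distance of order $\eta^{-1/2}$. Nevertheless, the minimum traps the network function under perturbed GD, and the weights are governed by the program (4).

Our results are asymptotic, and the time $\eta^{-4}$ is long. We identify the limit exactly only when $\chi=1$. For non-orthogonal kinks, such as those allowed in the construction of Sharifnassab et al. (2020), we obtain only parts (a) and (b). The missing ingredient is the long-run correlation between the coefficients $\beta_{ri}$ of one neuron, whose leading-order dynamics is an instance of herding (Welling, 2009).

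We do not treat minima at which some neurons have no kink. We also do not know whether the kicks can be omitted for generic data and initializations.

# APPENDICES

## A Genericity and examples

**Genericity.** Suppose that every set of at most $d$ inputs is linearly independent. Let $u^*$ be cupped, with all $u_r^*\neq0$. Then the kink inputs of each neuron are independent.

The space $\mathcal V=JT$ depends only on the signs $s_r$ and the sign patterns of the vectors $Xu_r^*$. Since $f(u^*)\in\mathcal V$ and $e^*\perp\mathcal V$, the vector $-e^*$ is the projection of $y$ on $\mathcal V^\perp$. Each slope $\alpha^\pm_{ri}$ equals $\langle e^*,g\rangle$. Here $g$ is the one-sided derivative of $f$ in a direction that leaves only this kink, and it also depends only on the pattern.

If $g\in\mathcal V$, then subtracting an element of $T$ from that direction gives a ray along which $f$ is locally constant. This is impossible at a cupped minimum. So the slope vanishes only for $y$ in a hyperplane. There are finitely many patterns, and (k2) therefore holds for all $y$ outside finitely many hyperplanes.

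**Proof of Corollary 1.** For ReLU, $G_{rj}=s_rs_j|G_{rj}|$. Let $k_r=s_r\sqrt{\kappa_r}$, and let $Q$ be the vector in the statement. For every $x\in\mathbb R^m$,
$$x^T\big(\mathrm{diag}(2/Q)-G\big)x=\tfrac12\sum_{r,j}|G_{rj}|\sqrt{\kappa_r\kappa_j}\,\Big(\frac{x_r}{k_r}-\frac{x_j}{k_j}\Big)^2\ge0.$$
So $Q$ is feasible. Taking $x=k$ shows that the feasible matrix $\Sigma=kk^T$ has value $\mathcal C(Q)$. Hence $Q=Q^*$. ∎

**Proof of Corollary 2.** Let $s_r=1$, and let $u_r^*$ be the $r$-th coordinate vector. We use three groups of inputs.

1. The kink inputs are $x_r=\tau(\mathbf 1-u_r^*)$, for $r=1,\dots,m$ and a small $\tau>0$.
2. We take a basis of $\mathbb R^m$ inside the open positive orthant, and one inside each open orthant with exactly one negative coordinate. Groups 1 and 2 are chosen so short that their contribution $G_0$ to $G$ satisfies $G_0\prec I$.
3. We choose a square matrix $M$ with $M^TM=I+\mathcal L-G_0$ and no zero entry, by rotating a square root generically. The inputs are the rows of $\sigma^{-1}(M)$, which is defined because $\gamma>0$.

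Then $G=I+\mathcal L$, and neuron $r$ has the single kink $x_r$. The Jacobian of $f$ on group 2 is injective. Indeed, a vector in its kernel satisfies $\sum_j\theta_j=0$ and $\sum_j\theta_j-(1-\gamma)\theta_r=0$ for every $r$.

We choose the labels by prescribing $e^*$. Give $x_r$ the residual $2/((1-\gamma)\|x_r\|)$, and give group 3 residual zero. Since $\sigma(z)=\frac{1+\gamma}2z+\frac{1-\gamma}2|z|$, the function $h(\theta)$ equals $\sum_r|\langle x_r,\theta_r\rangle|/\|x_r\|$ plus a linear term. By injectivity, the residuals on group 2 can be chosen to cancel that term. By (2) and injectivity, $u^*$ is then a kinked cupped minimum with $\kappa_r=1$.

The primal objective in (4) is $m+\langle\mathcal L,\Sigma\rangle$, which gives the Max-Cut relaxation. For the complete graph, uniqueness and symmetry give $Q_r^*=2/(m+1)$. The matrix $2G/(m+1)$ has the eigenvalue $2$ with multiplicity $m-1$. The other Hessian blocks are bounded, so Theorem 1(c) and Weyl's inequality finish the proof. ∎

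**The example in Proposition 1.** Let $\gamma=0$, $s=(1,-1)$, $u_1^*=(1,0)$ and $u_2^*=(0,1)$. Take the inputs $(0,-1)$, $(1,-2)$, $(1,-1)$ with labels $-3,2,0$. Add their images under the swap of coordinates, with negated labels. Finally add $(1,1)$ with label $0$.

Each neuron has one kink, with $\alpha^+=2$ and $\alpha^-=1$, and $G=\begin{pmatrix}3&-1\\-1&3\end{pmatrix}$. By (2), $u^*$ is a kinked cupped minimum. Here $\kappa_1=\kappa_2=2$ and $\mathrm{OPT}=16$.

Start unperturbed GD at $w=u^*$ and $v=(1,1)$. By symmetry, $v_1=v_2$ and $w_2$ is the swap of $w_1$ at all times. Hence $\zeta_1=\zeta_2$ and $\langle G,\Sigma\rangle=4\Sigma_{11}$. This contradicts (d) once $E_t\le1$. ∎

## B Proof of Lemma 1

The hypothesis keeps each $V_r$ between positive constants, and keeps $q$, $Z$ and $z$ small. By (3) and (k1), $\langle\xi_r,Z_r\rangle\ge c\|Z_r\|$. Hence
$$\|Z_r'\|^2\le\|Z_r\|^2-c\varepsilon\|Z_r\|+C\varepsilon^2,$$
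which gives the first claim.

Now let $Z=O(\varepsilon)$. Then $s_r\sigma(XW_r)=J_rY_r+O(\varepsilon)$. The vectors $\xi_r$ and $J_r^Te$ have the same projection on $T_r$. Since $e^*\perp JT$, we get
$$p=\nabla_VL+O(\varepsilon),\qquad Y'=Y-\varepsilon\nabla_YL+O(\varepsilon^2).$$
By (6),
$$\nabla_VL=Hz,\qquad\nabla_YL=\nabla\hat L+\tfrac12\nabla_Y(z^THz)-D\hat V^THz.$$
As $Y'-Y=O(\varepsilon)$, this proves (8). Furthermore,
$$\tilde Y'-\tilde Y=Y'-Y+\varepsilon D\hat V^T(z'-z)+O(\varepsilon^2).$$
By (8) the terms $D\hat V^THz$ cancel, which proves (9).

The function $\hat L$ is invariant under rescaling each $Y_r$. So $\hat L(Y)=l(\tau)$, where $\tau_r=q_r/b_r$ and $l$ is smooth. We have $l(0)=0$, and injectivity of $J$ on $T$ gives $l(\tau)\ge c\|\tau\|^2$. Thus $\|\nabla l\|\le C\|\tau\|$ and $\langle\nabla l,\tau\rangle\ge c\|\tau\|^2$ near zero. The chain rule gives
$$\langle\nabla\hat L,Y-Y^\circ\rangle=\sum_r\frac{b_r^\circ}{b_r}\langle\nabla_rl,\tau_r\rangle,$$
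and (10) follows. ∎

## C Proof of Lemma 2

Fix a small $\delta_1$, then $\delta_0\ll\delta_1^2$, and let $\eta\le\delta_0^2$. Constants do not depend on these choices. We show by induction that $\|\theta\|\le\delta_1$ up to time $t_*$, before the first kick. Assume that this holds up to some $t<t_*$.

Let $D=h+\|A\|^2$. By (2), $D\ge\Psi(u)-\Psi(u^*)\ge c\|\theta\|^2$. Since $A=\sum_rs_r\mathrm{diag}(\sigma'(Xu_r))X\theta_r$, we have
$$\sum_r\langle\xi_r,\theta_r\rangle=D,\qquad\langle\xi_r,\theta_r\rangle=h_r+O(\|\theta\|^2),\qquad\langle\xi_r,\omega_r\rangle=\langle\phi_r,A\rangle.$$
Let $g=\nabla_vF=\Phi^TA+(h_r/v_r)_r$. Before $t_*$ we have $\eta\|\Phi\|^2\le1$, and hence $\eta/v_r^2\le C$. Therefore $\sqrt\eta\|g\|\le\|A\|+Ch$, and $\eta\|g\|^2\le D$.

**Distance to the rescalings.** Let $\Delta$ be the squared distance from $(w,v)$ to the set where $v>0$ and $u=u^*$. Let $(w^\circ,v^\circ)$ be a nearest point. Then $v_r^\circ$ lies between $v_r$ and $a_r/\langle w_r,\omega_r\rangle$, since otherwise moving it toward them would reduce the distance. So $(v_r-v_r^\circ)/v_r=O(\|\theta\|)$. Direct expansion gives
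$$\langle\nabla F,(w-w^\circ,v-v^\circ)\rangle=D+\sum_r\frac{v_r-v_r^\circ}{v_r}\Big\langle\xi_r,\ \theta_r-\frac{v_r-v_r^\circ}{v_r^\circ}u_r^*\Big\rangle=(1+O(\delta_1))D.$$
Consequently,
$$\Delta'\le\Delta-\tfrac12\eta D+C\eta^2\|v\|^2. \tag{17}$$

Next split a step into the update of $v$ followed by that of $w$. The first lowers $F$ by at least $\eta\|g\|^2/2$. It multiplies each $v_r$, and hence each $h_r$, by $1+O(\delta_1)$. The second moves $u$ by $O(\eta\|v\|^2)$. We show below that $v$ is bounded. By (2), we then have
$$\|A'\|^2\le\|A\|^2-\eta\|g\|^2+C\delta_1(D+\eta\|v\|^2),\qquad F'\le F+C\eta. \tag{18}$$

**Size of the weights.** Let $\nu_r=\|w_r\|^2-v_r^2$ and $\rho_t=1+\eta\sqrt t$. As in (5),
$$\nu_r'-\nu_r=\eta^2(v_r^2\|\xi_r\|^2-g_r^2). \tag{19}$$
The right side is at least $-\eta^2\|\xi_r\|^2\nu_r$, so $\nu_r\ge\min(\nu_r(0),0)$. Since $v_r\|w_r\|=\Theta(1)$, it follows that $v_r^2=\Theta(1/(1+(\nu_r)_+))$. By (19), $(1+(\nu_r)_+)^2$ grows by at most $C\eta^2$ per step. Hence $\|w_r\|^2\le C\rho_t$.

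Let $M_t=\eta^2\sum_{j<t}\|v(j)\|^2$. Summing (17) and (18) gives $\eta^2\sum_{j<t}\|g(j)\|^2\le C\delta_1(1+M_t)$. Summing (19) over time and over $r$, and using $\|\xi_r\|\ge c$, then gives $M_t\le C\rho_t$. For a single $r$, it follows that
$$\nu_r(t)\ge-C+c\eta^2t/\rho_t-C\delta_1\rho_t\ge c\rho_t-C.$$
Thus $\|w_r(t)\|^2=\Theta(\rho_t)$ for every $r$.

**Closing the induction.** We have $\Delta\le\sum_r\|\theta_r\|^2/v_r^2\le C\rho_tD$. So (17) gives $\Delta'\le(1-c\eta/\rho_t)\Delta+C\eta^2/\rho_t$, and therefore
$$\Delta(t)\le C\eta+C\delta_0^2\exp(-c\eta t/\rho_t). \tag{20}$$
By (17) and (20), any $\lceil\delta_0/\eta\rceil$ consecutive times include one with $D\le C\delta_0$. This bound also holds at time zero. The second inequality in (18) then gives $\Psi(u(t+1))-\Psi(u^*)\le C\delta_0$. One step keeps $\|\theta\|\le C\delta_1$, where the cupped inequality applies. Hence $\|\theta(t+1)\|\le C\sqrt{\delta_0}\le\delta_1$.

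**Calmness.** We now have $\lambda(t)=\Theta(\rho_t)$, so $t_*=\Theta(\eta^{-4})$. On $[t_*/2,t_*)$ each $b_r$ is $\Theta(1)$. On this interval (20) gives $\|q\|+\|Z\|=O(\eta)$, and $H\preceq(1+o(1))I$.

By Lemma 1, after $O(1/\varepsilon)$ steps we have $\|Z_r\|\le C_0\varepsilon$ and $z=O(\varepsilon)$. From then on $Y'=Y-\varepsilon\nabla\hat L+O(\varepsilon^2)$. Applying (10) with $b^\circ=b$ gives
$$\|q'\|^2\le(1-c\varepsilon)\|q\|^2+C\varepsilon^3.$$
Hence $q=O(\varepsilon)$ at time $t_*-1$, which is therefore calm. ∎

## D Proof of Lemma 3

Let $Y_r^\circ=(1-C_3K)\,b_r(t_0)\,\omega_r$. For a large constant $C_3$, calmness gives $H(Y^\circ)\preceq(2-K)I$. Define the energy
$$\mathcal E=\varepsilon^{-1}\|\tilde Y-Y^\circ\|^2+z^TH(Y)^{-1}z.$$
Since $K^2/\varepsilon=\varepsilon^{1/4}$, we have $\mathcal E(t_0)\le C\varepsilon^{1/4}$. As long as $\mathcal E\le\varepsilon^{1/8}$, Lemma 1 applies by (7), the bound on $Z$ persists, and $\|Y-Y^\circ\|\le\varepsilon^{1/2}$.

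The function $Y\mapsto z^TH(Y)z=\|\sum_rz_rJ_rY_r\|^2$ is convex. Therefore
$$-\big\langle\nabla_Y(z^THz),\,Y-Y^\circ\big\rangle\le z^T\big(H(Y^\circ)-H\big)z.$$
By (9) and (10),
$$\|\tilde Y'-\tilde Y\|\le C\varepsilon(\|q\|+\|z\|^2+\varepsilon). \tag{21}$$
Also $\tilde Y-Y=O(\varepsilon\|z\|)$. Expanding the square and using (9) and (10), one step increases the first term of $\mathcal E$ by at most
$$z^T\big(H(Y^\circ)-H\big)z-c\|q\|^2+C\varepsilon\|z\|+C\varepsilon^{3/2}.$$
By (8) and $H(Y')=H+O(\varepsilon)$, the second term changes by
$$z^T(H-2I)z+O(\varepsilon\|z\|+\varepsilon^2).$$
The current matrix $H$ cancels in the sum, so its number of unstable eigenvalues plays no role. Using $C\varepsilon\|z\|\le K\|z\|^2/2+C'\varepsilon^2/K$, we obtain
$$\mathcal E'-\mathcal E\le-\tfrac K2\|z\|^2-c\|q\|^2+C\varepsilon^{11/8}. \tag{22}$$

The window has $O(\varepsilon^{-9/8})$ steps, so the last term contributes $O(\varepsilon^{1/4})$ in total. Each of the $O(N)$ kicks changes $\sqrt{\mathcal E}$ by $O(\varepsilon^{1/4})$, for a total of $O(\varepsilon^{1/8})$. By induction, $\mathcal E\le C\varepsilon^{1/4}$ throughout the window. This proves the pointwise bounds. Each kick then adds $O(\varepsilon^{3/8})$ to $\mathcal E$, and summing (22) gives (11). ∎

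## E Proof of Lemma 4

By (11), at least half of the $N$ periods satisfy
$$\sum_{\text{period}}\big(K\|z\|^2+\|q\|^2\big)\le C\varepsilon^{3/8}.$$
Fix such a period. In it, $\sum\|z\|^2\le C\varepsilon^{-1/4}$ and $\sum\|q\|\le C\varepsilon^{-5/16}$. By (21), $Y$ moves by at most $C\varepsilon^{11/16}=o(K)$ during the period.

At some time in the period, $K\|z\|^2+\|q\|^2\le C\varepsilon^{11/8}$. At that time $\|z\|\le\varepsilon^{1/8}$ and $\|q\|\le K$. The time is not calm, so it has $\Lambda>2+K$. Hence the value $\Lambda_0$ at the start of the period is at least $2+K/2$.

Consider the first $k=\lceil\varepsilon^{-3/4}\rceil$ steps of the period. By (21) and $\|q\|\le CK$, the vector $Y$ moves by at most $C\varepsilon^{3/4}$ during them. Write $z_j$ for the value of $z$ at $j$ steps after the kick. Then (8) gives
$$\langle z_{j+1},\psi\rangle=(1-\Lambda_0)\langle z_j,\psi\rangle+O(\varepsilon^{3/4}\|z_j\|+\varepsilon).$$
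Solving backward and applying the Cauchy–Schwarz inequality,
$$\begin{aligned}|\langle z_0,\psi\rangle|&\le(1+K/2)^{-k}\|z_k\|+C\sum_{j<k}(1+K/2)^{-j}\big(\varepsilon^{3/4}\|z_j\|+\varepsilon\big)\\&\le\exp(-c\varepsilon^{-1/8})+C\varepsilon^{3/4}K^{-1/2}\varepsilon^{-1/8}+C\varepsilon/K\ \le\ C_1\varepsilon^{5/16}.\end{aligned}$$
The kick is therefore unlucky. ∎

## F Proof of Lemma 5

By Lemma 3, throughout the period we have $H=H_0+O(K)$ and $V_r=a_rQ_r^{-1/2}+O(\varepsilon^{1/8})$. The same lemma gives the first two claims. Summing (5), and adding the $O(\varepsilon^{5/4})$ effect of a kick, gives (12).

By (8), $p'=(I-H_0)p+O(K\|z\|+\varepsilon)$. Hence, for $M=H_0^{-1}$ or $M=H_0^{-2}$,
$$p'^TMp'-p^TMp=p^TM(H_0^2-2H_0)p+O(K\|z\|^2+\varepsilon\|z\|+\varepsilon^2).$$
Sum over the period. The left side telescopes to $O(\varepsilon^{1/4})$, and by Lemma 3 the errors total $O(\varepsilon^{1/8})$. The two choices of $M$ give the two identities in (13).

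By (3),
$$Z_r'-Z_r=-\varepsilon\Big(a_rQ_r^{-1/2}\sum_{i\in I_r}\beta_{ri}x_i+O(\varepsilon^{1/8})\Big).$$
Sum this over the period. Since $Z_r=O(\varepsilon)$ and the $x_i$ are independent, each $\beta_{ri}$ has average $O(\varepsilon^{1/8})$. It takes only the values $\alpha^+_{ri}$ and $-\alpha^-_{ri}$, so
$$\beta_{ri}^2=\alpha^+_{ri}\alpha^-_{ri}+(\alpha^+_{ri}-\alpha^-_{ri})\beta_{ri}.$$
Thus $\beta_{ri}^2$ has average $\alpha^+_{ri}\alpha^-_{ri}+O(\varepsilon^{1/8})$. Finally, $\|\sum_i\beta_{ri}x_i\|^2$ lies between $\chi_-$ and $\chi_+$ times $\sum_i\beta_{ri}^2\|x_i\|^2$. Together with (3), this proves (14). ∎
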